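# Engel's leaf sequencing algorithm is asymptotically optimal on uniformly random intensity maps with moderately many levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Engel's greedy algorithm decomposes an $m\times n$ intensity map into multileaf collimator segments with the least total number of monitor units. In experiments it also needs very few segments, and Engel asked for an explanation. We give one for the random model of his experiments. Let the entries be independent and uniform on $\{0,\dots,L\}$, where $3\le L\le n^{1-\varepsilon}$ for a fixed $0<\varepsilon<1$, and let $m$ be polynomially bounded in $n$. We prove that the algorithm, with integer coefficients and remaining ties broken to the left, uses at most $n+O(n/\log n)$ segments with high probability. If $L\to\infty$, this is optimal up to a factor $1+o(1)$, even when monitor units are unrestricted. The exponent $1$ is the limit for such a bound: for $L\ge n^{1+\varepsilon}$ and $m\ge6/\varepsilon$, almost every map needs more than $(1+\varepsilon/4)n$ segments. In the worst case the approximation ratio of the algorithm is $\Theta(\log L)$.

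Key words: leaf sequencing, multileaf collimator, greedy algorithm, average-case analysis, IMRT

## 1 Introduction

A multileaf collimator realizes an intensity map, a nonnegative $m\times n$ matrix, as a weighted sum of segments. The treatment time depends on the total number of monitor units (TNMU) and on the number of segments (NS). The TNMU is easy to minimize. Minimizing the NS is strongly NP-hard [1] and APX-hard [2] already for one row. For integer entries bounded by $L$, Luan et al [8] and Biedl et al [3] obtained approximation ratios of order $\log L$. Kalinowski [7] gave an exact algorithm whose running time has an exponent growing with $L$.

The algorithm of Engel [6] repeatedly removes a segment with the largest coefficient compatible with the minimum TNMU, and selects this segment by a potential function. On random matrices it needs far fewer segments than the methods of Bortfeld et al [4] and of Xia and Verhey [12]. In his concluding remarks Engel left the explanation as an open problem. Lust and Teghem [9] also note the lack of a good bound for the algorithm. Average-case analyses with discrete uniform data are classical in bin packing [5], but we know of none for Engel's algorithm.

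We analyze the algorithm for independent entries uniform on $\{0,\dots,L\}$, with $3\le L\le n^{1-\varepsilon}$ and polynomially many rows. With the conventions of Section 2, we show that it needs only $O(n/\log n)$ more segments for the whole matrix than for the first row alone, with high probability. One row needs at most $n$ segments. A counting argument shows that for $L\to\infty$ no segmentation has essentially fewer. So in this range the algorithm minimizes the TNMU exactly and the NS asymptotically. Some assumption on the input is necessary, since we also show that its worst-case ratio is $\Theta(\log L)$.

The explanation is as follows. Treated separately, different rows would use each coefficient almost equally often. Treated together, they must postpone a few steps, and these disturb later steps. Engel's selection rule, with remaining ties broken to the left, confines nearly all postponed steps to a short end of the row. The main work is to show that the disturbance spreads slowly. Our encoding arguments are in the spirit of the isolation lemma [10] and of its proof in [11].

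## 2 Mathematical formulation and the worst case

A *segment* is a $0$–$1$ matrix in which the ones of each row form a possibly empty interval. A *segmentation* of $A$ is a representation $A=\sum_k u_kS_k$ with segments $S_k$ and real *weights* $u_k>0$. Its TNMU is $\sum_k u_k$. Let $\mathrm{OPT}(A)$ be the least NS of any segmentation. All matrices have entries in $\{0,\dots,L\}$.

For a row $x=(x_1,\dots,x_n)$ put $x_0=x_{n+1}=0$ and
$$d_j=x_j-x_{j-1},\qquad c(x)=\sum_{j=1}^{n+1}\max\{0,d_j\}.$$
The minimum TNMU is the maximum $c(A)$ of $c(x)$ over the rows [6, Theorem 1]. The *gap* of a row is $c(A)-c(x)$.

We call the entries and the differences of a row its *coordinates*. The coordinates of an interval $I=[l,r]$ are $x_l,\dots,x_r$ and its two *ends* $d_l$ and $-d_{r+1}$. The *height* of $I$ is the least of these numbers. Its *neighbours* are $x_{l-1}$ and $x_{r+1}$. The *loss* of $I$ at weight $u$ is
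$$\max\{0,u-d_l\}+\max\{0,u+d_{r+1}\},$$
and the loss of the empty interval is $u$. An interval is *feasible* at weight $u$ if its ends are positive (or it is empty), its entries are at least $u$, and its loss is at most the gap. Its *potential* is the number of its coordinates equal to $u$, where an end is not counted if the neighbour at that end is zero.

**Engel's algorithm:**

while $A\ne O$

- Let $u$ be the largest integer at which every row has a feasible interval.
- In each row take a feasible interval of maximum potential, among these one of maximum length, and among these the leftmost.
- Subtract $u$ on these intervals, and output the segment with weight $u$.

This is the TNMU–NS–algorithm of [6] with three conventions. Weights are integers. Formula (17) of [6] is read as the mirror image of (16). The last tie, which [6] leaves open, is broken to the left. We write $\mathrm{NS}(A)$ for the number of steps. A step lowers $c(A)$ by $u$ and each gap by the corresponding loss.

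The weights do not increase. Indeed, if $(u',S')$ follows $(u,S)$, subadditivity of $c$ gives $c(A-u'S')=c(A)-u'$. By [6, Lemma 6] the intervals of $S'$ can be enlarged to feasible ones, so $u'\le u$. Thus the algorithm runs in *rounds* $s=L,\dots,1$. Round $s$ consists of the steps of weight $s$, and it ends when some row has no feasible interval at that weight.

In a given row, a step is *lossy* if its loss is positive, and *lossless* otherwise. Lossless steps do not reverse the sign or increase the absolute value of any coordinate. A step or feasible interval is *exact* if its potential is positive, i.e. if one of its coordinates equals the weight. It is *light* if its potential and its length are both $1$.

An exact step makes a coordinate zero. This coordinate stays zero and belongs to no later interval. Hence:

(I) The incidence vectors $\mathbf 1_I$ of the exact steps in a row are linearly independent.

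The *solo run* of a row is the run of the algorithm on that row alone. The run on $A$ is the *joint run*. In a solo run the gap is zero, so every step is lossless and exact and takes an interval of maximum height. If we represent $[l,r]$ by the edge $\{l,r+1\}$, then by (I) the solo steps form a forest on $\{1,\dots,n+1\}$. In particular there are at most $n$ of them.

**Lemma 1.** *If every row of $A\neq O$ has at most $\nu$ nonzero differences, then $\mathrm{NS}(A)\le\nu(1+\ln L)$.*

*Proof.* The hypothesis persists during the run. The solo run of a current row has at most $\nu-1$ steps. Their weights and the gap sum to $c(A)$, and each weight is at most the current height of its interval. Hence the next weight is at least $c(A)/\nu$. Initially $c(A)\le\nu L/2$. After $\lceil\nu\ln L\rceil$ steps we have $c(A)\le\nu/2$, so at most $\nu/2$ steps remain. Since $\nu\ge2$, the bound follows. □

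**Theorem 2.** *We always have $\mathrm{NS}(A)\le2(1+\ln L)\,\mathrm{OPT}(A)$. For $L=3\cdot2^{J-1}$, $J\ge1$, and every $n$ divisible by $2^{J+2}$, there is a $(J+1)\times n$ matrix with $\mathrm{OPT}(A)\le n$ and $\mathrm{NS}(A)=(J+2)n/4$.*

*Proof.* A row has at most $2\,\mathrm{OPT}(A)$ nonzero differences, as observed in [8]. Lemma 1 gives the upper bound.

Let $M=2^J$ and $k=n/4$, and let the even columns be zero. For $0\le j<J$, row $j$ has $k$ entries $M+2^j$ and $k$ entries $M-2^j$. Row $J$ has $2k$ entries $M$.

For each $0\le\theta<M$ take $2k/M$ copies of the weights $\theta$ and $M-\theta$. In row $j<J$ pair $\theta$ with $M-\theta'$, where $\theta'$ arises from $\theta$ by flipping bit $j$. In row $J$ use $\theta'=\theta$. This gives a segmentation with at most $n$ segments.

All gaps are zero, so the algorithm takes the least of the row maxima as its weight. Say that the matrix is in state $p$ if every row $j<p$ has $k$ entries $2^j$ and $k$ entries $2^p-2^j$, and all entries of the other rows are divisible by $2^p$. The first $k$ steps have weight $M$ and lead to state $J$. From state $p\ge1$, the next $k$ steps have weight $2^{p-1}$ and lead to state $p-1$. Finally row $0$ has $k$ ones, which take $k$ more steps. □

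## 3 Segmenting a single random row

In Sections 3 and 4 we fix $0<\varepsilon<1$ and assume that the entries are independent and uniform on $\{0,\dots,L\}$, with
$$3\le L\le n^{1-\varepsilon},\qquad m\le n^{1/\varepsilon},\qquad n\to\infty. \tag{1}$$
Constants may depend on $\varepsilon$. Put
$$\lambda=\ln n,\qquad s_*=\lceil L/\lambda^3\rceil,\qquad B=\lceil(\ln\lambda)^{3/2}\rceil .$$
The notation $\tilde O$ hides a factor $\lambda^{O(1)}$, and $\kappa$ stands for any factor $\lambda^{o(1)}$. "Whp" means with probability $1-n^{-\omega(1)}$, so such statements hold simultaneously for all rows and rounds. We follow the rounds $s\ge s_*$ closely and leave the rest to Lemma 1.

Splitting into classes of independent variables and applying Chernoff's bound gives:

(C) Let $X_1,\dots,X_n$ be nonnegative and bounded by $\tilde O(1)$, with $X_j$ depending only on entries within distance $\tilde O(1)$ of column $j$. Then whp $\sum X_j$ differs from its mean $\mu$ by $\tilde O(\sqrt\mu+1)$.

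Changing one entry changes $c(x)$ by at most $L$. By the bounded differences inequality, whp all gaps are at most $\lambda L\sqrt n$. Also, whp any $\lambda^5$ consecutive entries include one below $s_*/2$. So all intervals considered below have length less than $\lambda^5$.

Divide the columns into consecutive groups of five. A group with *centre* $j$ is a *barrier* if, in the original row,
$$x_j\le 2L/3,\qquad x_j+x_{j-2}<x_{j-1}<2x_j,\qquad x_j+x_{j+2}<x_{j+1}<2x_j .$$
While these five entries are unchanged, the only interval of height at least $x_j$ that meets the group is $[j-1,j+1]$, and its height is $x_j$. Taking it in round $x_j$ makes the centre zero. We call this *opening* the barrier.

A barrier is *firm* if it remains one when its entries are increased by any integers up to $L/100$. A group is a firm barrier with probability $\Omega(1)$. For $L<100$ use $(0,3,2,3,0)$. Otherwise use entries within $L/100$ of $(0.05,0.7,0.5,0.7,0.05)L$.

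A *block* consists of the columns from one barrier centre to the next, both included. The first and last blocks extend to the ends of the row. The *territory* of a block is its union with its barriers. Whp all territories have length at most $\lambda^2$.

In the joint run, a block is *disturbed* if some lossy step of weight at least $s_*$ meets its territory. An undisturbed block *falls behind* in the first round $s$ at whose end an interval of height at least $s$ meets it.

**Lemma 3.** *The solo steps meeting a block, with their weights, potentials and order, are the same for the whole row as for the territory regarded as a row. Suppose that the block is undisturbed and has not fallen behind before round $s\ge s_*$. Then the joint steps of weight at least $s$ meeting it form an initial part of this sequence. They include all its steps of weight greater than $s$. They include all those of weight $s$ unless the block falls behind in round $s$, in which case one is missing.*

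*Proof.* We use induction on the steps meeting the block. In each of the three runs, a barrier of the block is unchanged until it is opened. Until then the current weight is at least its centre, and afterwards its centre is zero. So the lossless intervals meeting the block, and their potentials, are determined by the original territory and the earlier steps meeting the block. A run that takes one of them takes the one of highest priority. A solo round continues until none is left. □

**Lemma 4.** *Let $\rho=(L+1-s)/(L+1)$ and $\rho^2z/L\ge n^{\varepsilon/2}$. Then whp the solo run makes $\Omega(\rho^2z/L)$ light steps of weight $s$ in the last $z$ columns.*

*Proof.* By (C) it suffices to give a pattern of bounded length and probability $\Omega(\rho^2/L)$ that forces such a step.

Let $s>L/10$ and $\mu=\min\{s,L+1-s\}$. Require $x_j=x_{j+1}+s$, and either $x_{j-1}<x_{j+1}<\mu$ or $x_{j-1}=x_{j+1}=0$. The neighbours are smaller than $s$, so $\{j\}$ is taken in round $s$, and it is light. The probability is $\Omega(\mu^2/L^3)$.

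Let $s\le L/10$. Require
$$0.4L\le x_j\le0.5L,\quad x_{j\pm2}\le0.1L,\quad 0.6L<x_{j-1}<0.8L,\quad x_{j+1}=x_j+x_{j+2}+s.$$
This is a barrier, and it has probability $\Omega(1/L)$. After its opening we have $x_j=0$ and $d_{j+2}=-s$, and only $\{j+1\}$ can use this difference. So $\{j+1\}$ is taken in round $s$, and it is light. □

**Lemma 5.** *Let $x$ have length $b$, and let $I$ have height $h>0$ after the first $p$ solo steps. For all integers $0\le t<h$, except at most $b(b+2)$ positive ones, the solo run of $x-t\mathbf 1_I$ begins with the same $p$ steps.*

*Proof.* Exclude every $t>0$ for which, before some step $r\le p$ of weight $u_r$, a coordinate of $I$ equals $u_r+t$. Subtracting $t\mathbf 1_I$ preserves signs and zeros and increases no absolute value. So no interval becomes feasible, and by the exclusion no potential grows. A coordinate shared by $I$ and the interval of step $r$ exceeds $u_r+t$ before that step. Hence this interval stays feasible with the same potential, and it is chosen again. □

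A row is *$T$-critical at $v$* if, at the start of solo round $v$, there are intervals $P,P'$ of height at least $v-T$ such that some coordinate of $P'$ of value at most $v$ is not a coordinate of $P$.

**Lemma 6.** *Consider a random row of length $b\le B$, and let $v\ge s_*$.*

*a) The row is nonzero at the start of solo round $v$ with probability at most $\kappa v/L$.*

*b) For $1\le T\le v/4$, it is $T$-critical at $v$ with probability at most $\kappa T^2/(vL)$.*

*Proof.* a) Let $F_k(v)$ be the probability that at the start of round $v$ the row is nonzero and at most $b-k$ steps have been made. For $v>L$ this refers to the original row. Put $\Phi_k=\max_{v\ge s_*}F_k(v)/v$. We must bound $\Phi_1$. First we show that
$$\Phi_k\le B^{O(1)}(1/L+\Phi_{k+1}). \tag{2}$$

Let $x$ be counted by $F_k(v)$, with steps $(I_1,u_1),\dots,(I_p,u_p)$ before round $v$. Choose an interval $I$ whose height $h$ after these steps is positive, so that $h\le v$. Take the least $t\ge0$ for which one of the following holds:

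- $x^*=x+t\mathbf 1_I$ has an entry $L$;
- for some $r\le p$, a coordinate $e$ of $I$ before step $r$, increased by $t$, lies in $\{u_r-1,u_r\}$.

No comparison of a coordinate with a weight has changed, so $x^*$ has the same first $p$ steps. The row $x$ is determined by $x^*,p,I,h$, and there are at most $b^3v$ choices for $p,I,h$.

The first property has probability at most $b/L$. In the second case $e$ is not a coordinate of $I_r$, because $e$ is still positive after step $r$. Suppose that $V<u_r\le2V$, where $V$ is one of the $O(\ln\lambda)$ numbers $v,2v,4v,\dots$ below $L$.

By Lemma 5 there are at least $V/B^{O(1)}$ values $t'<V$ for which $x^*-t'\mathbf 1_{I_r}$ has the same first $r-1$ steps. Each such row is counted by $F_{k+1}(2V)$. Together with $r$, $I_r$, the position of $e$ and one bit, it determines $u_r$, then $t'$, and then $x^*$. So this case has probability at most $B^{O(1)}F_{k+1}(2V)/V$, which proves (2).

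Now let $k=\lceil\sqrt B\rceil$. For a row counted by $F_k(v)$, the forest of the steps made so far has at least $k+1$ components. Merge them into $k+1$ classes. The sum of the differences over a class has not changed, and its absolute value is at most the current $c(x)\le bv$. Any $k$ of these sums are independent linear forms in the original entries. Therefore
$$F_k(v)\le(k+1)^{b+1}(3bv/L)^k .$$
Since $F_k\le F_k^{1/k}$, we get $\Phi_k\le e^{O(\sqrt B\ln B)}/L$. By (2) a bound of the same form holds for $\Phi_1$, and it equals $\lambda^{o(1)}/L$.

b) Let $e$ be the coordinate in the definition. Apply Lemma 5 to $P'$ and then to $P$. This gives at least $v^2/\kappa$ pairs $t,t'<v/4$ for which $x-t'\mathbf 1_{P'}-t\mathbf 1_P$ has the same steps before round $v$. The new row is then nonzero.

Given the new row, $P$, $P'$, the position of $e$, the old value of $e$ and the old height of $P$, we recover first $t'$ and then $t$. These data have $\kappa T^2$ possible values. Now use a). □

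## 4 Segmenting all rows simultaneously

We first show that exact steps cannot accumulate in one round, even where the joint run differs from the solo run.

A *witness* for round $s$ is a pair $(I,e)$ such that, at the start of that round, $I$ has height at least $s/2$ and $e$ is a coordinate of $I$ divisible by $s$. A step is *early* in a row if it begins with gap at least $2L$. A witness is *tame* if, before round $s$, no end of $I$ has changed from positive to negative, and every change of an end from negative to positive took place in an early step.

During round $s$ the coordinates change by multiples of $s$. So an exact step gives a witness whenever its interval had height at least $s/2$ at the start of the round, and different steps give different witnesses. Solo steps give tame witnesses. So do exact joint steps meeting only undisturbed blocks.

**Lemma 7.** *Fix a row of $A$, a round $s$, and numbers $D=\tilde O(1)$ and $\tau>0$. For each interval $I$ of length at most $D$, let $C_I$ be a set of rows defined by the entries within distance $D$ of $I$. Call $I$ marked if the original row $x$ satisfies $x-t\mathbf 1_I\in C_I$ for at least $\tau$ integers $0\le t<s/2$. Then whp, in the joint run and in the solo run, the number of tame witnesses with marked interval is*
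$$O\Big(D^4\tau^{-1}\sum_I\Pr(C_I)+D^3\lambda^2\Big).$$

*Proof.* The solo run is the case $m=1$. Fix pairs $(I_1,e_1),\dots,(I_q,e_q)$ whose intervals have mutual distance greater than $2D$. Let $A$ be a matrix for which all of them are tame witnesses with marked intervals. Replace $x$ by $x'=x-\sum t_k\mathbf 1_{I_k}$, with each $t_k$ as in the definition of marking. This gives at least $\tau^q$ matrices $A'$ with $x'\in\bigcap C_{I_k}$.

We claim that $A$ and the $t_k$ can be recovered from $A'$ and three integers: $c(A)$, the number of early steps of the row, and its gap after these steps. Simulate the rounds before $s$ on $A'$, using $c(A)$ for the gaps of the other rows. In the chosen row make two changes.

- During the early steps ignore the restriction on the loss. Afterwards start from the given gap and subtract losses as usual.
- Do not count coordinates of $I_1,\dots,I_q$ in any potential.

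We check by induction that the simulation makes the same steps as the true run on $A$. By tameness, an end of $I_k$ that has become positive stays at least $s/2>t_k$. So do the entries of $I_k$. Thus the two rows have the same signs and zeros throughout.

In an early step the restriction on the loss is void in the true run as well. After the early steps all coordinates of the $I_k$ are positive, so losses in the simulation are at least the true ones. Hence the simulation has no additional feasible interval. It also has no larger potential.

The truly chosen interval stays feasible, and after the early steps it has the same loss, because the coordinates of each $I_k$ remain above $t_k$. Its potential is the same, since a coordinate of $I_k$ that contributed to it would have become zero. So both runs choose the same intervals and end their rounds at the same moments. At the start of round $s$ the simulated value of $e_k$ is congruent to $-t_k$ modulo $s$. This proves the claim.

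The events $C_{I_k}$ are independent. So the fixed pairs are all tame witnesses with marked intervals with probability at most $n^{O(1)}\prod_k(\Pr(C_{I_k})/\tau)$.

Put $\mu=(D+2)\tau^{-1}\sum_I\Pr(C_I)$ and $q=\lceil6\mu+\lambda^2\rceil$. The probability that some such $q$ pairs exist is at most $n^{O(1)}\mu^q/q!=n^{-\omega(1)}$. Each pair is within distance $2D$ of only $O(D^3)$ others, and the lemma follows. □

A number is *$\xi$-extreme* if it is among the $\lfloor\xi(L+1)\rfloor$ smallest or the $\lfloor\xi(L+1)\rfloor$ largest elements of $\{0,\dots,L\}$. Accordingly it is *low* or *high*. For entries this refers to the original row.

**Lemma 8.** *Whp the following hold for all $s\ge s_*$ and all $z$, with a)–c) valid in both runs.*

*a) There are $\tilde O(z/L+1)$ tame witnesses whose interval meets a block that meets the last $z$ columns.*

*b) If only blocks with territory longer than $B$ are considered, this number is at most $z/(\lambda L)+\tilde O(1)$.*

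*c) For a given $\xi$, there are $\tilde O(\xi n/L+1)$ tame witnesses $(I,e)$ with a $\xi$-extreme entry outside $I$ within distance $\lambda^2$.*

*d) For each fixed $\beta>0$ there is $\beta'>0$ with the following property. If $s$ is not $n^{-\beta}$-extreme, at most $n^{1-\beta'}/L$ solo steps of weight $s$ meet blocks whose territory contains an $n^{-\beta}$-extreme entry.*

*Proof.* Use Lemma 7 with $D=\lambda^5$, $\tau=s/100$ and $0\le t\le s/100$. For a), let $C_I$ be the set of all rows if $I$ is within distance $\lambda^2$ of the last $z$ columns, and empty otherwise. For b), require in addition at least $B/5-3$ consecutive groups within distance $\lambda^2$ of $I$ that are not firm barriers. This has probability $\tilde O(e^{-\Omega(B)})=\lambda^{-\omega(1)}$. For c), let $C_I$ be the stated property, which is unaffected by subtracting $t\mathbf 1_I$.

For d), territories longer than $b=(\beta/2)\ln n$ are treated as in b), now with probability $n^{-\Omega(\beta)}$. Deleting an edge of the solo forest shows that its weight is the sum of the original differences over a set of vertices. So a row of length at most $b$ has at most $2^{b+1}$ possible linear forms for its weights, all with coefficients $0,\pm1$.

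If a given entry is extreme, such a form can equal $s$ only if it involves another entry. So both events occur together with probability at most $2n^{-\beta}/L$. By Lemma 3 and (C), the short territories contribute $\tilde O(n^{1-\beta/2}/L+1)$ steps. □

Let $N_i(s)$ be the number of solo steps of weight $s$ in row $i$. Its mean is $\tilde O(n/L)$ by Lemma 8a). Lemma 3 and (C) give whp
$$|N_i(s)-N_k(s)|\le n^{1-\varepsilon/3}/L\qquad\text{for all }i,k\text{ and }s\ge s_*. \tag{3}$$

Next we show that for large $L$ the gaps are used up in the first rounds.

**Lemma 9.** *There is $\beta>0$ such that, if $L>n^{1/5}$, whp the weight of every lossy step is high and $n^{-\beta}$-extreme.*

*Proof.* Put $K=\lceil4/\varepsilon\rceil$ and $M=n^{\varepsilon/4}$, so that $M^K\ge2L$. We use a parameter $\xi$, equal to $\xi_1=n^{-\varepsilon/20}$ in Part 1 and to $\xi_1^{1/(K+3)}$ in Parts 2 and 3. Put $\delta=\lfloor\xi L\rfloor$ and $H=(K+2)\delta$.

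We consider only weights above $L-10H$, so each entry is covered at most once. All pattern counts below refer to the original row and follow from (C).

Call a step *dear* if its loss is at least $\delta$, and *cheap* otherwise. An *island* is an interval of entries above $L-10H$ with both neighbours below $11H$. A cheap step takes an unchanged island, unless one of its neighbours was covered by a previous step. That previous step was dear, and it accounts for at most two such cheap steps. In each round there are $O(\xi^2n/L)$ exact steps on islands, and $O(\xi^3n/L)$ of these are not light.

*Part 1. After the rounds $s>L-H$, every gap is less than $2L$.*

Every row has $\Omega(\xi^3n)$ entries above $L-H/2$ with both neighbours below $H/2$. In a row without a feasible interval at the end of round $L-H+1$, all of them have been covered. So these rounds contain $\Omega(\xi^3n)$ steps.

Suppose that some row still has gap at least $2L$. It has made at most $G=\lambda L\sqrt n/\delta=o(\xi^4n)$ dear steps. There are $O(\xi^4n)$ islands that have length at least $2$ or contain an entry above $L-\xi H$. In total there are also $O(\xi^4n)$ exact island steps that are not light. It remains to count steps on islands of length $1$, with potential $0$ or $1$ and weight $s\le L-\xi H$.

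A *decoy of level $s$* is a pair of adjacent entries $s<s'$ with both neighbours in $[L/3,2L/3]$. The first step meeting a decoy is dear, so at most $G$ decoys are met. An untouched decoy is feasible at every weight up to its level.

There are $\Omega(\xi^4n)$ decoys of level at least $L-\xi H$. So one of them is always available, and none of the remaining steps has potential $0$. A light step in round $s$ requires that all $\Omega(\xi^2n/L)$ decoys of level $s$ have been met. Hence there are $O(G)$ such steps on islands. Altogether the row has made $O(\xi^4n)$ steps, a contradiction.

From now on $\xi$ has its second value. By Part 1, early steps have weight $L-O(\xi_1L)$, so they cover none of the patterns below. The other steps have total loss less than $2L$, so $O(1/\xi)$ of them are dear.

*Part 2. Every round $s$ with $L-10H<s\le L-9H$ has $\Omega(\xi^2n/L)$ steps.*

Let $L-11H<h\le L-8H$. A *bait of height $h$* is an interval with entries in $(L-6H,L-5H]$, left end $h$, and right neighbour below $H$. For each length $\ell\le K+1$ there are $\Omega(\xi^{\ell+1}n/L)$ such baits, and this exceeds $n^{\varepsilon/2}$. Suppose that the first step meeting a bait is cheap and has weight $u>h$. Then it takes the whole bait, has loss $u-h<\delta$, and has potential $0$.

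We prove the following for $k=K-1,\dots,0$ by downward induction. If $L-10H<s\le L-9H+(k+1)\delta$, then a step of weight $s$ and potential $0$ that begins with gap in $[M^k,M^{k+1})$ has length at least $k+2$.

Put $\omega=\min\{M^k,\delta\}$, and consider the baits of length $k+2$ and height $s-\omega$. A previous cheap step that took one of them had weight less than $s+\delta$. By induction it began with gap less than $M^{k+1}$. Its loss lies in $[\omega,\delta)$, which forces $\omega=M^k$. So there are at most $M$ such steps. With the dear steps, at most $M+O(1/\xi)$ of the baits have been met. An untouched one is feasible, and the assertion follows.

In particular, for $L-10H<s\le L-9H$, baits of length $1$ and height $s$ are met before round $s$ only by dear steps. In a row without a feasible interval at the end of round $s$, all of them have been met. This proves Part 2.

*Part 3. After the rounds $s>L-10H$, every gap is zero.*

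Consider a round as in Part 2 and an arbitrary row. Its exact steps that are not light are of three kinds.

- There are $O(\xi^3n/L)$ on islands.
- There are $O(1/\xi)$ that are dear, or adjacent to a dear step that is not early.
- The others are cheap and adjacent to an early step. Each gives a tame witness with an $O(\xi_1)$-extreme neighbour. By Lemma 8c) there are $\tilde O(\xi_1n/L)$ of them.

The sum is $o(\xi^2n/L)$. So by Part 2 the row makes a step in this round that is light or has potential $0$. At that moment no exact interval of length $2$ is feasible.

A *trap* consists of consecutive entries $\omega,s,y,y'$ with $1\le\omega\le\delta$, $L-6H<y\le L-5H$ and $y'<H$. At weight $s$ its middle pair has potential $1$ and loss $\omega$. Suppose that the gap after round $s$ is at least $\omega$. Then either a dear step has covered $y$, or the pair was taken in round $s$.

Divide the last $K\delta$ of these rounds into $K$ stretches of $\delta$ rounds. Suppose that a stretch ends with gap $g\ge1$, and put $\omega=\min\{g,\delta\}\ge\xi g/3$. There are $\Omega(\xi^3n/L)$ traps with this $\omega$ and with $s$ in the stretch. All but $O(1/\xi)$ of them caused loss $\omega$ during the stretch. So the stretch began with gap at least $\Omega(\xi^4n/L)\,g\ge Mg$.

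A positive gap after the last stretch would thus require a gap of at least $M^K\ge2L$ before the first, contrary to Part 1. □

The *load* of a family of blocks in round $s$ is the number of exact steps of weight $s$ that meet these blocks, in the solo and joint runs together.

**Lemma 10.** *There is $0<\alpha\le\varepsilon/3$ such that whp the disturbed blocks of each row contain at most $n^{1-\alpha}$ columns, and have load at most $n^{1-\alpha}/L$ in every round $s\ge s_*$ that is not $n^{-\alpha}$-extreme.*

*Proof.* If $L\le n^{1/5}$, a row has at most $\lambda L\sqrt n$ lossy steps. So the disturbed blocks contain $\tilde O(n^{0.9}/L)$ columns. By (I) the same bound holds for their load.

Let $L>n^{1/5}$. By Lemma 9, every disturbed territory contains a high $n^{-\beta}$-extreme entry that the joint run reduces below $s_*/2$. This bounds the number of columns, and Lemma 8d) bounds the solo steps.

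If $\alpha\le\beta$, all lossy steps precede round $s$. So every exact joint step in question gives a witness $(I,e)$, and the reduced entry lies outside $I$. Lemma 8c) bounds the tame witnesses among these.

No lossy step has covered an entry of $I$, so no end of $I$ has changed from positive to negative. A change from negative to positive had loss at least $s/2$. At most $4L/s\le4\lambda^3$ such steps are not early. Hence only $\tilde O(1)$ witnesses are not tame. □

The next lemma describes how the selection rule keeps the rows together.

**Lemma 11.** *Assume (3), and let $s\ge s_*$ and $\Delta\ge n^{1-\varepsilon/3}/L$. Suppose that in round $s$ every row has these properties:*

1. *All but $\Delta$ of its exact joint steps are solo steps of weight $s$, with the same potential.*
2. *If it ends the round without a feasible interval, it has made all but $\Delta$ of its solo steps of weight $s$.*
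3. *It has more than $3\Delta$ light solo steps of weight $s$ in the last $z$ columns.*

*Then an undisturbed block can fall behind in round $s$ only if it meets the last $z$ columns. Moreover, all barriers of undisturbed blocks with centre value $s$ are opened.*

*Proof.* Some row ends the round without a feasible interval. By property 2 and (3), the round has at least $N_i(s)-2\Delta$ steps for every $i$.

If all steps of row $i$ are exact, it makes at least $N_i(s)-3\Delta$ of its solo steps. One of these is light and lies in the last $z$ columns. Otherwise the row makes a step of potential $0$. In both cases there is a moment at which every exact feasible interval is light and lies in the last $z$ columns. Both assertions follow, since positive heights do not grow in undisturbed blocks. □

**Lemma 12.** *There is $\gamma>0$ such that whp, in each row, the blocks that are disturbed or fall behind in a round $s\ge s_*$ contain at most $n^{1-\gamma}$ columns.*

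*Proof.* Put $\zeta=n^{-\alpha/4}$.

*Case 1. $s>2L/3$.* If a block falls behind in a $\zeta$-extreme round $s$, the missing solo step has a neighbour at most $L-s$. So the territory contains a low $\zeta$-extreme entry.

Now let $s$ not be $\zeta$-extreme. The intervals of original height above $2L/3$ are maximal runs of entries above $2L/3$. They do not affect each other, and the solo run takes each of them in the round given by its height.

In the joint run, a step of weight above $2L/3$ that ends next to an entry above $2L/3$ is lossy. So a step meeting only undisturbed blocks takes one of these intervals, with its original coordinates. Conversely, such an interval meeting only undisturbed blocks stays unchanged until it is taken.

By Lemma 10, properties 1 and 2 of Lemma 11 hold with $\Delta=\zeta^4n/L$. By Lemma 4, property 3 holds with $z=\zeta n$. Thus the blocks falling behind in round $s$ meet the last $\zeta n$ columns.

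*Case 2. $s_*\le s\le2L/3$.* Call a block *exceptional* if it is disturbed or its territory contains a low $\zeta$-extreme entry. Such an entry lies outside the interval of every witness, and $s$ is not $\zeta$-extreme. By Lemmas 8c), 8d) and 10 there is a number $z_0$ with $\zeta n\le z_0\le n^{1-\Omega(1)}$ such that the exceptional blocks have load at most $z_0/L$ in each of these rounds.

Divide the rounds, from the top, into *windows*. A window beginning with round $v$ consists of the rounds $v,v-1,\dots,v-T$, where $T=\lfloor v/\sqrt\lambda\rfloor$. The last window is cut off at $s_*$. There are $W=O(\sqrt\lambda\ln\lambda)$ windows. For a sufficiently large constant $C$ put $z_w=\lambda^{Cw}z_0$. Then
$$z_W=n^{o(1)}z_0\le n^{1-\Omega(1)}. \tag{4}$$

We prove two assertions by induction on the rounds. A block falling behind in window $w$ meets the last $z_w$ columns. Every barrier of an undisturbed block is opened in the round given by its centre value.

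Consider round $s$ of window $w$. By Lemma 3, properties 1 and 2 of Lemma 11 hold when $\Delta$ is at least the load of the blocks that are disturbed or have already fallen behind. By Case 1 and induction, these blocks belong to four families.

- The exceptional blocks have load at most $z_0/L$.
- The blocks meeting the last $z_{w-1}$ columns add $\tilde O(z_{w-1}/L)$, by Lemma 8a).
- The blocks with territory longer than $B$ that meet the last $z_w$ columns add $O(z_w/(\lambda L))$, by Lemma 8b).
- The remaining blocks are undisturbed, have territory of length at most $B$, meet the last $z_w$ columns, and fell behind in a previous round of this window.

The first three contributions are $o(z_w/L)$. The fourth family is empty if $T=0$, so let $T\ge1$ and consider one of its blocks.

Let $y$ be the state of its territory, regarded as a row, at the start of solo round $v$. By Lemma 3, both runs then agree with $y$ on the block and on its unopened barriers. Since barriers are opened on time, the steps of either run that meet the block in rounds $v,\dots,s$ can be performed as lossless steps on $y$.

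Suppose that the territory is not $T$-critical at $v$. Then all intervals of height at least $v-T$ in $y$ share their coordinates of value at most $v$. So they have a common height $s'$, and one step of this window reduces all their heights to at most $T<v-T$. Thus each run makes at most one step meeting the block in rounds $v,\dots,s$.

The solo step has weight $s'$. It was missed when the block fell behind, so $s'>s$. A joint step in round $s$ would take an interval of height $s'$ and would not be exact. Hence this block has load zero.

So an exact step of weight $s$ meeting the fourth family has its interval $I$ in a $T$-critical territory, and $I$ has height at least $s$ in $y$. By Lemma 5, for at least $T/\kappa$ integers $0\le t\le T$, subtracting $t\mathbf 1_I$ from the original row replaces $y$ by $y-t\mathbf 1_I$. The same subrow is then $2T$-critical at $v$.

For $I$ within distance $B$ of the last $z_w$ columns, let $C_I$ say that some subrow of length at most $B$ containing $I$ is $2T$-critical at $v$. Let the other $C_I$ be empty. By Lemma 6b), and Lemma 7 with $D=B$, the fourth family has load at most
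$$\kappa\cdot\frac{z_w}{T}\cdot\frac{T^2}{vL}+\tilde O(1)\le\frac{\kappa z_w}{L\sqrt\lambda}=o(z_w/L).$$

Hence we may take $\Delta=o(z_w/L)$. Lemma 4 gives property 3 with $z=z_w$, and Lemma 11 completes the induction. The exceptional blocks contain $n^{1-\Omega(1)}$ columns, so the lemma follows from (4). □

## 5 Results

**Theorem 13.** *Let $A$ have independent entries uniform on $\{0,\dots,L\}$, assume (1), and let $x$ be the first row. With probability $1-n^{-\omega(1)}$,*
$$\mathrm{NS}(A)\le\mathrm{NS}(x)+O(n/\ln n)\le n+O(n/\ln n).$$

*Proof.* Call the blocks in Lemma 12 bad. We count the steps of weight at least $s_*$ by looking at the first row. Those meeting a block that is not bad are solo steps, by Lemma 3. An entry is covered at most $L/s_*\le\lambda^3$ times, so at most $\lambda^3n^{1-\gamma}$ steps meet bad blocks. An empty step has loss at least $s_*$, so there are at most $\lambda^4\sqrt n$ of these.

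If $s_*=1$ we are done. Otherwise $s_*\le2L/\lambda^3$. A block that is nonzero after round $s_*$ is bad, or has territory longer than $B$, or has a shorter territory that is nonzero at the start of its solo round $s_*$. By Lemma 12, Lemma 6a) and (C), whp each row has at most $n/\lambda^2$ nonzero entries left. By Lemma 1, only $O(n/\lambda)$ steps remain. □

The following lower bounds allow real weights and any TNMU. Part b) uses a discrete form of the dimension argument in [6, Theorem 2].

**Theorem 14.** *Let $A$ have independent entries uniform on $\{0,\dots,L\}$.*

*a) There is an absolute constant $C$ such that, for $L\ge16$, with probability at least $1-2^{-n}$,*
$$\mathrm{OPT}(A)\ge\Big(1-C\,\frac{\ln\ln L}{\ln L}\Big)n .$$

*b) Fix $0<\varepsilon<1$. If $L\ge n^{1+\varepsilon}$ and $m\ge6/\varepsilon$, then $\mathrm{OPT}(A)>(1+\varepsilon/4)n$ with probability tending to $1$.*

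*Proof.* Let $16\le Q\le L$ and $\theta=L/Q$. We count the rows $x=\sum u_i\mathbf 1_{I_i}$ having a representation with at most $2n$ nonempty intervals, of which exactly $k$ have $u_i\ge\theta$. Put $w_i=\lfloor u_i/\theta\rfloor$ and $y=\sum w_i\mathbf 1_{I_i}$. Then $\sum w_i|I_i|\le nQ$.

The sorted left endpoints of the $k$ intervals can be chosen in at most $2^{n+k}$ ways. The number of choices for their lengths and the $w_i$ is at most
$$e^n\Big(\sum_{w,\ell\ge1}e^{-w\ell/Q}\Big)^k=e^n\,O(Q\ln Q)^k .$$
The differences of $x-\theta y$ have absolute sum at most $4n\theta$. So each $y$ arises from at most $O(\theta)^n$ integer rows. The proportion of rows counted is therefore at most $O(1)^n(Q\ln Q)^kQ^{-n}$.

Summing over $k$, we obtain the following for a suitable $C$. With probability at least $1-2^{-n}$, every segmentation with at most $2n$ segments has at least $(1-C\ln\ln Q/\ln Q)n$ weights of size at least $L/Q$. The choice $Q=L$ gives a).

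For b) take $Q=\ln n$, and consider segmentations with $K\le(1+\varepsilon/4)n$ segments. We may assume that $k\ge(1-o(1))n$ weights are at least $L/Q$. In each row the corresponding intervals have total length at most $nQ$, so they can be chosen in $n^{k+o(n)}$ ways. The other intervals can be chosen in at most $n^{2(K-k)}$ ways. This gives at most $n^{(1+\varepsilon/2+o(1))mn}$ systems of segments.

The span of each system contains at most $(L+1)^K$ of the $(L+1)^{mn}$ matrices. The probability in question is thus at most
$$2^{-n}+n^{(1+\varepsilon/2+o(1))mn-(1+\varepsilon)(m-5/4)n}.$$
For $m\ge6/\varepsilon$ the exponent is at most $-(\varepsilon/12-o(1))mn$. □

Theorems 13 and 14a) together give the announced optimality.

**Corollary 15.** *Under the assumptions of Theorem 13 and for $L\ge16$, Engel's algorithm attains the minimum TNMU and, with probability $1-n^{-\omega(1)}$,*
$$\mathrm{NS}(A)\le\mathrm{OPT}(A)+O\Big(n\,\frac{\ln\ln L}{\ln L}\Big).$$
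*If also $L\to\infty$, then $\mathrm{NS}(A)/n$ and $\mathrm{OPT}(A)/n$ both tend to $1$ in probability.*

## 6 Concluding remarks

Our estimates are asymptotic and give no numerical guarantee for the $15\times15$ matrices of [6]. Still, the averages reported there are close to $n$ when $L$ is comparable to $n$: they are $15.0$ for $L=10$ and $17.1$ for $L=16$.

Theorem 14b) shows that $n+o(n)$ segments no longer suffice for $L\ge n^{1+\varepsilon}$ and $m\ge6/\varepsilon$. It does not show that the algorithm stops being asymptotically optimal there. This question remains open, as does the range $L=n^{1+o(1)}$.

The proof uses that the rows are independent and identically distributed, which clinical maps are not. Theorem 2 shows that some hypothesis is needed, and it would be useful to find a weaker one. We have not treated interleaf collision or tongue and groove constraints.
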